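# The Exact Step-Size Threshold for Ergodicity of SGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Zummo and Wu (2026) derive the stationary and limit theory of constant-step stochastic gradient descent with momentum (SGDM) from geometric moment contraction, under a sufficient condition on the learning rate. We find the exact threshold for their second-moment class of problems, for every momentum coefficient and condition number. Below the threshold, every problem in the class contracts in one quadratic norm. Above it, there are smooth strongly convex problems with any prescribed number of attractors, and the limit of the averaged iterate depends on the initialization. These attractors survive the addition of small bounded noise with a density. For additive noise, the threshold for uniqueness of the invariant law is exactly the circle criterion, and it is attained in dimension three. At high momentum, both thresholds lie far inside the range where deterministic heavy ball converges globally.

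## 1 Introduction

At a constant learning rate, SGD with heavy-ball momentum (Polyak, 1964) is a time-homogeneous Markov chain. Inference from one trajectory presupposes that this chain forgets its initial state. For ordinary SGD on a strongly convex objective, forgetting follows from a contraction between trajectories that share their observations (Dieuleveut et al., 2020).

Lee, Zummo and Wu (2026), henceforth LZW, prove such a contraction with momentum $\beta$. They assume that the objective is $\mu$-strongly convex and that the stochastic gradient is $L$-Lipschitz in mean square. Their Corollary 3.1 gives geometric moment contraction (GMC) when the learning rate satisfies
$$
\gamma<\gamma_{\rm MS}:=\frac{2\mu(1-\beta)^2}{L^2(1+\beta)} .
$$
A unique stationary law, an invariance principle and a quenched central limit theorem follow. Their commuting quadratic models, however, remain stable for $\gamma$ of order $1-\beta$. Deterministic heavy ball also converges for every $\gamma<2(1-\beta)/L$ (Zavriev and Kostyuk, 1993). One might therefore expect a finer coupling to remove a factor $1-\beta$, at least from the distributional conclusions.

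We determine how far the condition can be relaxed. The admissible step can be enlarged by a factor of order $\min\{L/\mu,\,1/(1-\beta)\}$, up to an explicit threshold. No method of proof can go further, because beyond that threshold the invariant law need not be unique.

### 1.1 Related work

Can et al. (2019) prove Wasserstein convergence of stochastic heavy ball on additive-noise quadratics, and Wu (2026) proves GMC for Nesterov's method. Our contraction argument uses quadratic constraints in the manner of Lessard et al. (2016). With additive noise it reduces to the circle criterion, which Ugrinovskii et al. (2022) apply to heavy ball, so sufficiency is not new in that case. Monmarché (2023) gives the corresponding sharp friction condition for almost-sure contraction of Langevin diffusions. Quadratic tests are also known to be necessary against adversarial time-varying feedback (Megretski and Treil, 1993). Here the feedback must come from one fixed objective and i.i.d. data, and the property that fails is uniqueness of the invariant law.

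Several invariant laws occur for SGD on nonconvex objectives (Shirokoff and Zaleski, 2025). Under strong convexity, heavy ball can have attracting cycles (Lessard et al., 2016; Goujaud et al., 2023), which Bou-Rabee (2026) uses to prove lower bounds for Langevin samplers. Those cycles require $\gamma\ge2(1-\beta)/L$. We borrow two devices from Goujaud et al.: rotating planar trajectories, and losses that are quadratic near an attractor.

Noise-induced instability of nonlinear oscillators is studied by Baxendale and Sri Namachchivaya (2024) and Baxendale (2026). Our additive example uses a transverse instability of the kind in the former paper, together with an occupation argument from stochastic persistence (Benaïm, 2018). Storing recent inputs in a stable linear system is an idea from reservoir computing (Jaeger, 2002).

### 1.2 Contributions

(i) We prove dimension-free $L^2$ GMC below an explicit threshold, under exactly the assumptions of LZW (Theorem 3.1).

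(ii) Above that threshold, we construct problems with arbitrarily many attractors and different stationary means (Theorem 4.1). The threshold is therefore sharp for GMC, for uniqueness of the invariant law, and for the quenched averaging limits.

(iii) For additive noise, we prove that the circle criterion is necessary for uniqueness of the invariant law. The example is three-dimensional, and every sample loss is $\mu$-strongly convex and $L$-smooth (Theorem 4.2).

### 1.3 Notation

The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|X\|_2^2=\mathbb E|X|^2$. The symbols $\preceq,\prec$ refer to the semidefinite order. Throughout, $0<\mu<L$, $0<\beta<1$, $\kappa=L/\mu$ and $m_0=(\mu+L)/2$.

## 2 The recursion and the threshold

Let $(x_k)$ be i.i.d. innovations and let $f(\theta,x)$ be a sample loss on $\mathbb R^d$. Put $g=\nabla_\theta f$, $F=\mathbb Ef(\cdot,x_0)$ and $G=\nabla F$. SGDM is the recursion
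$$
y_k=\beta y_{k-1}-\gamma g(\theta_{k-1},x_k),\qquad \theta_k=\theta_{k-1}+y_k .
$$
We write $Z_k=(\theta_k,y_k)=\Phi_{x_k}(Z_{k-1})$. Equivalently,
$$
\theta_k=(1+\beta)\theta_{k-1}-\beta\theta_{k-2}-\gamma g(\theta_{k-1},x_k). \tag{1}
$$

**Definition 2.1 (Problem class).** For $0\le\tau\le1$, the class $\mathcal C_\tau$ consists of the problems, in any finite dimension, that satisfy the following conditions.

- (A1) $F$ is $\mu$-strongly convex, with minimizer $\theta^\star$, and $G$ is $L$-Lipschitz.
- (A2) $\mathbb Eg(\theta,x_0)=G(\theta)$ for all $\theta$, and $\|g(\theta^\star,x_0)\|_2<\infty$.
- (A3) For all $\theta,\theta'$, the difference $h=g(\theta,x_0)-g(\theta',x_0)$ satisfies
$$
\mathbb E|h-\mathbb Eh|^2\le\tau\big(L^2|\theta-\theta'|^2-|\mathbb Eh|^2\big).
$$

At $\tau=1$, condition (A3) reads $\|h\|_2\le L|\theta-\theta'|$. Thus $\mathcal C_1$ is precisely Assumption 3.1 of LZW with $p=2$ and $L_2=L$. The class $\mathcal C_0$ describes additive noise.

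**Definition 2.2 (Threshold).** For $m\in[\mu,L]$, define $b,s\ge0$ by
$$
b^2=(m-\mu)(L-m),\qquad s^2=\tau(L^2-m^2-b^2)=\tau(L+\mu)(L-m).
$$
Set
$$
\Gamma_\tau(m)=\frac{2(1+\beta)(1-\beta)^2\,m}{(1-\beta)^2m^2+\big(\beta b+\sqrt{b^2+(1-\beta^2)s^2}\,\big)^2},
\qquad
\gamma_\tau=\min_{\mu\le m\le L}\Gamma_\tau(m). \tag{2}
$$

The endpoints give known quadratic thresholds. The value $\Gamma_\tau(L)=2(1+\beta)/L$ is the classical stability limit. The value $\Gamma_1(\mu)$ is the mean-square limit in Lemma E.1 of LZW for curvature with mean $\mu$ and variance $L^2-\mu^2$. Interior values of $m$ describe a nonlinear effect: the mean Hessian between two trajectories can turn in response to past innovations.

## 3 Geometric moment contraction

**Theorem 3.1 (GMC below the threshold).** Let $0\le\tau\le1$ and $0<\gamma<\gamma_\tau$. There are a $2\times2$ matrix $P\succ0$ and $r\in(0,1)$, depending only on $(\gamma,\beta,\mu,L,\tau)$, such that every problem in $\mathcal C_\tau$ satisfies
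$$
\mathbb E\,|\Phi_{x_0}(z)-\Phi_{x_0}(z')|_P^2\le r^2|z-z'|_P^2\qquad\text{for all }z,z',
$$
where $|z|_P^2=z^\top(P\otimes I_d)z$.

This is $L^2$ GMC in the sense of LZW. Their stationary construction and the second-moment results of their Section 4 need only this contraction and (A2). Hence the unique stationary causal solution, the averaging rates, the invariance principle and the quenched CLT hold for every $\gamma<\gamma_1$.

### 3.1 Size of the threshold

**Proposition 3.1 (Explicit bounds).**

(i) We have $\gamma_1\ge\gamma_{\rm MS}/(1-\beta+\kappa^{-1})$. For $\kappa\ge2$, with universal constants,
$$
\gamma_1\asymp\min\Big\{\frac{(1-\beta)^2}{L},\ \frac{(1-\beta)\mu}{L^2}\Big\}.
$$

(ii) For fixed $\mu,L,\tau$, we have $\gamma_\tau\sim(1-\beta)^2/(\sqrt L-\sqrt\mu)^2$ as $\beta\to1$.

(iii) If $\kappa\ge(1+\beta)^2/(4\beta)$, then
$$
\gamma_0=\frac{2(1-\beta)^2}{(1+\beta)(L+\mu)-4\sqrt{\beta\mu L}}.
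$$
Otherwise $\gamma_0=2(1+\beta)/L$.

For example, take $L=1$, $\kappa=100$ and $\beta=0.99$. Then $\gamma_{\rm MS}\approx1.0\times10^{-6}$, $\gamma_1\approx1.06\times10^{-4}$ and $\gamma_0\approx1.24\times10^{-4}$. Deterministic heavy ball converges for all $\gamma<2\times10^{-2}$.

## 4 Loss of ergodicity

If $\gamma\ge2(1+\beta)/L$, the scalar quadratic with curvature $L$ and Rademacher additive noise has no invariant law. It remains to consider
$$
\gamma_\tau<\gamma<2(1+\beta)/L. \tag{3}
$$

### 4.1 State-dependent noise

Write $\theta^{(1)}$ for the first coordinate of $\theta$.

**Theorem 4.1 (Arbitrarily many attractors).** Let $0<\tau\le1$, assume (3), and let $K\ge2$. There is a problem in $\mathcal C_\tau$ with $C^\infty$ sample losses, $x_0$ uniform on a finite set, and $\theta^\star=0$, for which there are nonempty bounded open sets $\mathcal U_1,\dots,\mathcal U_K$ with the following properties.

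(i) $\Phi_x(\overline{\mathcal U_i})\subset\mathcal U_i$ for every $x$, and $|\theta^{(1)}-i|\le1/4$ on $\mathcal U_i$.

(ii) If $Z_0\in\mathcal U_i$, then $\theta^{(1)}_k\to i$ geometrically along every innovation sequence.

In particular, there are $K$ compactly supported invariant laws with different means, and the limit of $n^{-1}\sum_{k\le n}\theta^{(1)}_k$ depends on $Z_0$.

The construction has two blocks of coordinates. One block stores the recent innovations, and its position selects the Hessian of the other. This makes the second block behave as if its momentum were some $\beta'\in(\beta,1)$. Together with the curvature noise, the extra momentum exactly offsets the friction.

The dimension depends on the parameters. Some sample losses may be nonconvex and have large curvature, as (A3) permits.

The conclusion does not rely on degenerate noise. Adding independent centered additive noise with finite variance leaves a problem in $\mathcal C_\tau$.

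**Corollary 4.1 (Nondegenerate noise).** In Theorem 4.1, add $\varsigma\varepsilon_k$ to the stochastic gradient, where $\varsigma>0$ and the $\varepsilon_k$ are i.i.d. and independent of $(x_k)$.

(i) If $\varepsilon_k$ is uniform on the unit ball and $\varsigma$ is small, each $\overline{\mathcal U_i}$ still carries an invariant law.

(ii) If $\varepsilon_k$ is standard Gaussian, a trajectory started in $\mathcal U_i$ stays there for $n$ steps with probability at least $1-2dn\,e^{-c/\varsigma^2}$. Here $c>0$ does not depend on $n$ or $\varsigma$.

### 4.2 Additive noise

**Theorem 4.2 (Necessity of the circle criterion).** Assume (3) with $\tau=0$. There are $F_0\in C^\infty(\mathbb R^3)$ with $\mu I\prec\nabla^2F_0\prec LI$, and a real innovation $x_0$ taking finitely many values, such that SGDM for
$$
f(\theta,x)=F_0(\theta)-\gamma^{-1}x\,\theta^{(1)}
$$
has at least two compactly supported invariant laws.

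This example satisfies Assumption 3.1 of LZW for every $p>1$, with $L_p=L$. By Proposition 3.1(ii), the restriction $\gamma=O((1-\beta)^2)$ in their $L^p$ theorem is therefore necessary at every moment order.

With additive noise and $\gamma<2(1-\beta)/L$, disjoint attractors are impossible, because repeating one innovation drives all states to the same point. This explains why Theorem 4.2 has a weaker conclusion than Theorem 4.1.

## 5 Conclusion

Over the class studied by LZW, contraction in a quadratic norm and uniqueness of the invariant law have the same threshold $\gamma_1$. GMC therefore loses nothing in the worst-case range of learning rates. We have not decided the boundary case $\gamma=\gamma_\tau$. For state-dependent noise, the exact thresholds in a fixed dimension and for moment orders $p\ne2$ also remain open.

# Appendix

## A Proofs for geometric moment contraction

Suppose $0<\gamma<2(1+\beta)/L$. For $m\in[\mu,L]$, put
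$$
\omega=\frac{\gamma m}{1+\beta}\in(0,2),\qquad q=\frac{\sqrt{\omega(2-\omega)}}{\gamma}>0.
$$
Then $(1+\beta)^2q^2=2(1+\beta)m/\gamma-m^2$. The polynomial $t^2-(\beta t+b)^2-s^2$ has one nonpositive root, and its other root is $\big(\beta b+\sqrt{b^2+(1-\beta^2)s^2}\big)/(1-\beta^2)$. Comparing $q$ with this root gives
$$
\gamma\ge\Gamma_\tau(m)\iff q^2\le(\beta q+b)^2+s^2. \tag{4}
$$
The same equivalence holds with strict inequalities.

### A.1 Proof of Theorem 3.1

*1. Reduction to Gram matrices.* Let $(\Delta,y)=z-z'$. Let $\bar h$ be the mean of the stochastic-gradient difference $h$, and let $v=\mathbb E|h-\bar h|^2$. Co-coercivity (Nesterov, 2004, Theorem 2.1.12) and (A3) give
$$
\langle\bar h-\mu\Delta,\,L\Delta-\bar h\rangle\ge0,\qquad 0\le v\le\tau(L^2|\Delta|^2-|\bar h|^2). \tag{5}
$$
These constraints are linear in $(X,v)$, where $X\succeq0$ is the Gram matrix of $(\Delta,y,\bar h)$. Let $\mathcal K$ be the set of all such pairs satisfying (5) and $|\Delta|^2+|y|^2=1$. It is convex. It is also compact, since (5) implies $|\bar h|\le L|\Delta|$.

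Given $(X,v)$, realize $X$ by vectors in $\mathbb R^4$, and choose $e$ orthogonal to them with $|e|^2=v$. Set
$$
y^+=\beta y-\gamma(\bar h+e),\qquad \Delta^+=\Delta+y^+ .
$$
The Gram matrix of $(\Delta^+,y^+)$ equals the expected Gram matrix of the coupled difference after one step. The map
$$
\mathcal D(X,v)=\operatorname{Gram}(\Delta^+,y^+)-\operatorname{Gram}(\Delta,y)
$$
is linear.

*2. The map $\mathcal D$ has no zero on $\mathcal K$.* Suppose $\mathcal D(X,v)=0$. If $\Delta=0$, then $\bar h=e=0$ and $|y|=|y^+|=\beta|y|$, which contradicts the normalization. We may therefore rescale so that $|\Delta|=1$.

Use $\perp$ for components orthogonal to $\Delta$, and put $m=\langle\bar h,\Delta\rangle$. By (5), $m\in[\mu,L]$ and $|\bar h_\perp|\le b$. Equality of the two Gram matrices gives
$$
\langle y^+,\Delta\rangle=-\tfrac12|y|^2,\qquad \langle y,\Delta\rangle=\langle y^+,\Delta^+\rangle=\tfrac12|y|^2 .
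$$
Taking the inner product of the equation for $y^+$ with $\Delta$ yields $|y|^2=2\omega$. Hence $|y_\perp|=|y^+_\perp|=\gamma q$. Since $y^+_\perp=\beta y_\perp-\gamma\bar h_\perp-\gamma e$,
$$
q^2\le(\beta q+|\bar h_\perp|)^2+\tau(L^2-m^2-|\bar h_\perp|^2)\le(\beta q+b)^2+s^2.
$$
The last step holds because $\tau\le1$ makes the middle expression nondecreasing in $|\bar h_\perp|$. By (4), $\gamma\ge\Gamma_\tau(m)$, a contradiction.

*3. The norm.* Separate $0$ from the compact convex set $\mathcal D(\mathcal K)$. This gives a symmetric matrix $P$ with $\operatorname{tr}(P\mathcal D)\le-1$ on $\mathcal K$. By homogeneity, the quadratic form $V(z)=z^\top(P\otimes I_d)z$ satisfies, for every problem in $\mathcal C_\tau$,
$$
\mathbb EV(\Phi_{x_0}(z)-\Phi_{x_0}(z'))\le V(z-z')-|z-z'|^2. \tag{6}
$$
Apply (6) to the noiseless quadratic with curvature $\mu$. Its trajectories tend to zero, because $\gamma<\Gamma_\tau(L)=2(1+\beta)/L$. Summing along a trajectory gives $V(z)\ge|z|^2$, so $P\succeq I$. Now (6) proves the theorem with $r^2=1-1/(2|P|)$. ∎

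### A.2 Proof of Proposition 3.1

Put $R=(1+\beta)/(1-\beta)$ and $\Psi_\tau(m)=2(1+\beta)/\Gamma_\tau(m)$. The function $b^2/m=\mu+L-m-\mu L/m$ has maximum $(\sqrt L-\sqrt\mu)^2$, attained at $m=\sqrt{\mu L}$.

For (i), Cauchy–Schwarz gives
$$
\big(\beta b+\sqrt{b^2+(1-\beta^2)s^2}\big)^2\le(1+\beta)^2\big(b^2+(1-\beta)s^2\big).
$$
Since $b^2/m\le L-m$ and $s^2/m\le L^2/\mu$, we obtain $\Psi_1\le R^2\big(L+(1-\beta)L^2/\mu\big)$. This is the stated lower bound on $\gamma_1$. The reverse bound for $\kappa\ge2$ follows from
$$
\Psi_1(\mu)\ge R(L^2-\mu^2)/\mu,\qquad \Psi_1(\sqrt{\mu L})\ge R^2(\sqrt L-\sqrt\mu)^2.
$$

For (ii), $(1-\beta)^2/\Gamma_\tau(m)\to b^2/m$ uniformly on $[\mu,L]$.

For (iii), $\Psi_0(m)=m+R^2b^2/m$ is concave. Its unconstrained maximizer is $(1+\beta)\sqrt{\mu L}/(2\sqrt\beta)>\mu$. Evaluating $\Psi_0$ at the smaller of this point and $L$ gives the two formulas. ∎

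## B Proofs for state-dependent noise

### B.1 Admissible Hessians and cutoffs

Let the innovation take finitely many values. For $\tau>0$, call a family $(H_x)$ of symmetric matrices with mean $\bar H$ *admissible* if
$$
\mu I\prec\bar H\prec LI,\qquad \mathbb E(H_{x_0}-\bar H)^2\prec\tau(L^2I-\bar H^2).
$$
For $\tau=0$, require the first condition and that $H_x$ not depend on $x$.

Admissible families form an open set (among constant families if $\tau=0$), and direct sums preserve admissibility. The set is convex, since $\mathbb E|(H_{x_0}-\bar H)w|^2+\tau|\bar Hw|^2$ is convex in the family for each $w$. Integrating along segments shows that a smooth problem lies in $\mathcal C_\tau$ if its family of sample Hessians is admissible at every point.

We will use the identity
$$
\langle h-\mu w,Lw-h\rangle=\tfrac14(L-\mu)^2|w|^2-|h-m_0w|^2 .
$$
A multiple of a symmetric orthogonal matrix maps $w\ne0$ to $h-m_0w$. Consequently,
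$$
\langle h-\mu w,Lw-h\rangle>0\ \Longrightarrow\ h=\bar Hw\ \text{ for some symmetric }\bar H\text{ with }\mu I\prec\bar H\prec LI. \tag{7}
$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

**Lemma B.1 (Slow cutoff).** For every $\eta>0$ there is a smooth, compactly supported function $\chi$, with values in $[0,1]$ and equal to $1$ near $0$, such that $Q^\chi_S(w)=\frac12\chi(w)\,w^\top Sw$ satisfies
$$
|\nabla^2Q_S^\chi(w)-\chi(w)S|\le\eta|S|
$$
for all $w$ and all symmetric $S$. Every dilation of $\chi$ has the same property.

*Proof.* Take $\chi(w)=\chi_0(t\log|w|)$ with $t>0$ small. Then $|w||\nabla\chi|+|w|^2|\nabla^2\chi|=O(t)$ uniformly, and this bound is invariant under dilation. Apply the product rule. ∎

### B.2 A difference that does not decay

For a sequence $a=(a_j)_{j\ge0}$, with $a_{-1}=0$, define $c=c(a)$ by
$$
\gamma c_j=(1+\beta)a_j-\beta a_{j-1}-a_{j+1},\qquad j\ge0 .
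$$

**Lemma B.2 (Moving-average coefficients).** If $\tau>0$ and (3) holds, there is a finitely supported $a$ such that, in $\ell^2$,
$$
\langle c-\mu a,La-c\rangle>0,\qquad a_0^2/\gamma^2<\tau(L^2|a|^2-|c|^2). \tag{8}
$$

*Proof.* Choose $m\in(\mu,L)$ with $\gamma>\Gamma_\tau(m)$. Then $b,s>0$. By (4), there is $t\in(0,1)$ with $q^2=(\beta q+tb)^2+t^2s^2$. Put $\beta'=\beta+tb/q$. Then $(1-\beta'^2)q^2=t^2s^2$, so $\beta'<1$. Define
$$
a_0=\gamma ts,\qquad a_{j+1}=(1+\beta')(1-\omega)a_j-\beta'a_{j-1}.
$$
This is the impulse response of a stable AR(2) recursion. The Yule–Walker equations give
$$
|a|^2=\frac{a_0^2}{(1-\beta'^2)\,\omega(2-\omega)}=1,\qquad \sum_ja_ja_{j-1}=1-\omega .
$$
Hence $\tilde a_j=a_{j-1}-(1-\omega)a_j$ is orthogonal to $a$ and has norm $\gamma q$. Substitution gives $c=ma+\gamma^{-1}(\beta'-\beta)\tilde a$, and the second term has norm $tb$. Therefore
$$
\langle c-\mu a,La-c\rangle=(1-t^2)b^2>0,\qquad \tau(L^2-|c|^2)\ge s^2>a_0^2/\gamma^2 .
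$$
Both strict inequalities survive truncation of $a$ at a large index. ∎

### B.3 Recording the innovations

Define polynomials in $\lambda$ by
$$
p_{-1}=0,\qquad p_0=1,\qquad p_{j+1}=(1+\beta-\gamma\lambda)p_j-\beta p_{j-1}.
$$
Then $p_j=\sum_{i=0}^j\rho_1^i\rho_2^{j-i}$, where $\rho_1,\rho_2$ are the roots of $\rho^2-(1+\beta-\gamma\lambda)\rho+\beta$. Both roots lie in the open unit disc when $0<\lambda<2(1+\beta)/\gamma$. Moreover,
$$
p_j=\beta^{j/2}\frac{\sin((j+1)\varphi)}{\sin\varphi}\qquad\text{if }1+\beta-\gamma\lambda=2\sqrt\beta\cos\varphi,\quad 0<\varphi<\pi. \tag{9}
$$

**Lemma B.3 (Linear record).** For every $N$ there are a diagonal $n\times n$ matrix $\Lambda$, with diagonal entries in $(\mu,L)$, and $\delta_0>0$ with the following property. For $o\in\{-1,0,1\}^{\mathbb N_0}$, put $\mathcal R(o)=\sum_jo_jp_j(\Lambda)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $|\mathcal R(o)-\mathcal R(o')|\ge6\delta_0$ whenever $o$ and $o'$ differ in their first $N$ entries.

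*Proof.* Let $(t_j)$ be bounded. The series $\sum_jt_jp_j(\lambda)$ converges locally uniformly in a complex neighborhood of $(0,2(1+\beta)/\gamma)$, so it is analytic there. If it vanishes on $(\mu,L)$, then (9) gives $\sum_jt_j\beta^{j/2}\sin((j+1)\varphi)=0$ on $(0,\pi)$. This forces $t=0$.

The sequences in $\{-2,\dots,2\}^{\mathbb N_0}$ with a nonzero entry among the first $N$ form a compact set. For each of them, some $\lambda\in(\mu,L)$ makes the series nonzero, and the series is continuous in $t$. Finitely many values of $\lambda$ therefore suffice. Take them as the diagonal of $\Lambda$. Compactness then gives $\delta_0$. ∎

### B.4 Proof of Theorem 4.1

Take $a$ and $c$ from Lemma B.2, and choose $N$ with $a_j=0$ for $j\ge N-1$. Take $\Lambda$ and $\delta_0$ from Lemma B.3. The integer $M>N$ will be chosen large. Constants in Steps 1–3 do not depend on it.

*1. Histories.* Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$, and identify the span of $e_1,\dots,e_M$ with $\mathbb R^M$. The innovation is uniform on $\mathcal X=\{\pm e_1,\dots,\pm e_M\}$.

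A *word* is an orthonormal tuple $\sigma=(\xi_0,\dots,\xi_{N-1})\in\mathcal X^N$. Let $l_\sigma\ge1$ be the least index that it does not use. For $x=\pm e_l$, put $x^\sigma=x$ if $\sigma$ does not use $l$. Otherwise put $x^\sigma=\pm e_{l_\sigma}$, with the sign of $x$. Then $x^\sigma$ is odd in $x$ and orthogonal to the entries of $\sigma$. Also,
$$
\mathbb P(x_0^\sigma\ne x_0)=\frac NM,\qquad \mathbb E\,x_0^\sigma(x_0^\sigma)^\top\preceq\frac{N+1}{M}I. \tag{10}
$$

Let $\Omega$ be the compact set of sequences $\xi\in\mathcal X^{\mathbb N_0}$ that begin with a word. For any $\xi\in\mathcal X^{\mathbb N_0}$, define
$$
W(\xi)=\delta e_0+\sum_ja_j\xi_j,\qquad U(\xi)=\sum_j\xi_j\otimes p_j(\Lambda)\mathbf 1\in(\mathbb R^n)^M .
$$
If $\xi$ begins with $\sigma$, write $W_\sigma=W(\xi)$ and $h_\sigma=\sum_jc_j\xi_j$. Both depend only on $\sigma$. Fix $\delta>0$ so small that (8) gives
$$
\langle h_\sigma-\mu W_\sigma,LW_\sigma-h_\sigma\rangle>0,\qquad \frac{a_0^2}{\gamma^2}=\tau'\big(L^2|W_\sigma|^2-|h_\sigma|^2\big)\quad\text{with }0\le\tau'<\tau. \tag{11}
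$$

Put $\xi^-=(\xi_1,\xi_2,\dots)$, $\xi^+=(x^\sigma,\xi_0,\xi_1,\dots)$ and $\Lambda_M=I_M\otimes\Lambda$. Then $\xi^+\in\Omega$. Comparing coefficients gives
$$
\begin{aligned}
W(\xi^+)&=(1+\beta)W(\xi)-\beta W(\xi^-)-\gamma\big(h_\sigma-\gamma^{-1}a_0x^\sigma\big),\\
U(\xi^+)&=(1+\beta)U(\xi)-\beta U(\xi^-)-\gamma\big(\Lambda_MU(\xi)-\gamma^{-1}x^\sigma\otimes\mathbf 1\big).
\end{aligned} \tag{12}
$$
We now build a loss whose gradients produce these two equations.

*2. Hessians for the first block.* Apply (7) in the orthonormal basis $e_0,\xi_0,\dots,\xi_{N-1}$, using the same matrix for every word. Extend it by $m_0I$ on the orthogonal complement. This gives $\bar H_\sigma$ with $\bar H_\sigma W_\sigma=h_\sigma$, whose spectrum lies in a fixed compact subset of $(\mu,L)$. Define
$$
A_\sigma=L^2I-\bar H_\sigma^2,\qquad \ell_\sigma=\frac{A_\sigma W_\sigma}{\langle W_\sigma,A_\sigma W_\sigma\rangle},\qquad
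H_{\sigma,x}=\bar H_\sigma-\frac{a_0}{\gamma}\big(x^\sigma\ell_\sigma^\top+\ell_\sigma(x^\sigma)^\top\big).
$$
We have $\langle\ell_\sigma,W_\sigma\rangle=1$, and $x^\sigma$ is orthogonal to both $\ell_\sigma$ and $W_\sigma$. Hence
$$
\mathbb EH_{\sigma,x_0}=\bar H_\sigma,\qquad H_{\sigma,x}W_\sigma=h_\sigma-\gamma^{-1}a_0x^\sigma. \tag{13}
$$
Cauchy–Schwarz gives $\ell_\sigma\ell_\sigma^\top\preceq A_\sigma/\langle W_\sigma,A_\sigma W_\sigma\rangle$. By (10) and (11),
$$
\mathbb E(H_{\sigma,x_0}-\bar H_\sigma)^2=\frac{a_0^2}{\gamma^2}\Big(\ell_\sigma\ell_\sigma^\top+|\ell_\sigma|^2\,\mathbb E\,x_0^\sigma(x_0^\sigma)^\top\Big)\preceq\tau'A_\sigma+\frac CMI .
$$
Thus $(H_{\sigma,x})_x$ is admissible for large $M$.

*3. A loss for the second block.* For $o\in\{-1,0,1\}^N$, let $E_o\subset\mathbb R^n$ be the image under $\mathcal R$ of the sequences beginning with $o$. These compact sets are at least $6\delta_0$ apart. Choose smooth functions $\varrho_o:\mathbb R^n\to[0,1]$ that equal $0$ within distance $\delta_0$ of $E_o$ and $1$ beyond distance $2\delta_0$. For $u=(u^1,\dots,u^M)$, put
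$$
o_l(\sigma)=(\langle\xi_j,e_l\rangle)_{j<N},\qquad D_\sigma(u)=\sum_{l=1}^M\varrho_{o_l(\sigma)}(u^l)^2,\qquad \psi_\sigma=\chi_0(2D_\sigma).
$$
On the support of $\psi_\sigma$, each $u^l$ lies within $2\delta_0$ of $E_{o_l(\sigma)}$. The supports are therefore compact and pairwise disjoint, and each $|u^l|$ is bounded by a constant on them. If $\xi$ begins with $\sigma$, then $\psi_\sigma=1$ within distance $\delta_0$ of $U(\xi)$.

We have $|\nabla D_\sigma|^2\le CD_\sigma$, and $\nabla^2D_\sigma$ is block diagonal with bounded blocks. Hence $|\nabla\psi_\sigma|+|\nabla^2\psi_\sigma|\le C$. Define
$$
f_{\rm rec}(u,x)=\tfrac12\langle u,\Lambda_Mu\rangle-\gamma^{-1}\langle x\otimes\mathbf 1,u\rangle-\gamma^{-1}\sum_\sigma\psi_\sigma(u)\langle(x^\sigma-x)\otimes\mathbf 1,u\rangle .
$$
The last term is odd in $x$, so it has mean zero. At each $u$ its Hessian is bounded by a constant, because $x^\sigma-x$ involves at most two blocks. By (10), this Hessian is nonzero with probability at most $N/M$.

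The Hessians of $f_{\rm rec}$ thus have mean $\Lambda_M$ and mean squared deviation $O(1/M)$, uniformly in $u$. Fix $M$ so large that they and the families of Step 2 are admissible.

*4. The full loss.* Put $S_{\sigma,x}=H_{\sigma,x}-m_0I$. The length $|W_\sigma|$ does not depend on $\sigma$. Take two dilations of the cutoff in Lemma B.1: $\chi_1$, equal to $1$ on the ball of radius $(K+1)|W_\sigma|$, and $\chi_2$, supported in the ball of radius $|W_\sigma|/3$. Set
$$
\phi_{\sigma,x}(w)=Q^{\chi_1}_{S_{\sigma,x}}(w)-\sum_{i=1}^KQ^{\chi_2}_{S_{\sigma,x}}(w-iW_\sigma).
$$
This function has compact support. Near $iW_\sigma$, its gradient is the constant $iS_{\sigma,x}W_\sigma$. Everywhere, its Hessian is $tS_{\sigma,x}+O(\eta)$ for some $t\in[0,1]$ that does not depend on $x$.

For $\theta=(w,u)$, define
$$
f(\theta,x)=\tfrac12m_0|w|^2+f_{\rm rec}(u,x)+\epsilon^2\sum_\sigma\psi_\sigma(u)\,\phi_{\sigma,x}(w/\epsilon).
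$$
At every point, its Hessian family is within $O(\eta)+O_\eta(\epsilon)$ of a family
$$
\big((m_0I+tS_{\sigma,x})\oplus\nabla^2f_{\rm rec}(u,x)\big)_x,\qquad 0\le t\le1 .
$$
These families are admissible by convexity, and they form a compact set. Choosing first $\eta$ and then $\epsilon$ small therefore puts the problem in $\mathcal C_\tau$.

We have $\mathbb Ef_{\rm rec}(u,x_0)=\frac12\langle u,\Lambda_Mu\rangle$, and $\phi_{\sigma,x}$ and its gradient vanish at $0$. Thus $\theta^\star=0$.

*5. The attractors.* Put
$$
\Theta_i(\xi)=(\epsilon iW(\xi),U(\xi)),\qquad z_i(\xi)=\big(\Theta_i(\xi),\Theta_i(\xi)-\Theta_i(\xi^-)\big).
$$
For $\xi\in\Omega$ beginning with $\sigma$, the construction gives
$$
g(\Theta_i(\xi),x)=\big(\epsilon iH_{\sigma,x}W_\sigma,\ \Lambda_MU(\xi)-\gamma^{-1}x^\sigma\otimes\mathbf 1\big).
$$
By (1), (12) and (13), $\Phi_x(z_i(\xi))=z_i(\xi^+)$. The compact set $\mathcal Z_i=z_i(\Omega)$ is therefore mapped into itself by every $\Phi_x$. On this set, $\theta^{(1)}=\epsilon\delta i$.

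Within a fixed distance of any $\Theta_i(\xi)$ with $\xi\in\Omega$, every sample Hessian equals $m_0I\oplus\Lambda_M$. Small deviations from $\mathcal Z_i$ thus follow one stable linear map. Choose a norm in which this map contracts by a factor $r<1$. Let $\mathcal U_i$ be the set of states at distance less than $r_0$ from $\mathcal Z_i$ in that norm. For small $r_0$, each $\Phi_x$ multiplies the distance to $\mathcal Z_i$ by at most $r$ on $\overline{\mathcal U_i}$.

Finally, replace $f(\theta,x)$ by $(\epsilon\delta)^{-2}f(\epsilon\delta\theta,x)$. This rescales the trajectories and preserves the set of Hessian families. For small $r_0$ it gives (i) and (ii). The chain is Feller, so the Krylov–Bogolyubov theorem gives an invariant law on each $\mathcal Z_i$. ∎

### B.5 Proof of Corollary 4.1

The finitely many compact sets $\Phi_x(\overline{\mathcal U_i})$ lie inside the open sets $\mathcal U_i$. Hence there is $\delta_1>0$ such that a gradient perturbation of norm at most $\delta_1$ preserves these inclusions. For $\varsigma\le\delta_1$, part (i) follows from the Krylov–Bogolyubov theorem. Part (ii) follows from a union bound and
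$$
\mathbb P(|\varsigma\varepsilon_k|>\delta_1)\le2d\exp\big(-\delta_1^2/(2d\varsigma^2)\big). \qquad ∎
$$

## C Proofs for additive noise

We write $\theta=(u,w)\in\mathbb R\times\mathbb R^2$. The coordinate $u$ receives rare kicks, and its relaxation after each kick serves as a clock.

### C.1 A scalar clock

We use the Turán–Nazarov inequality (Nazarov, 1993). It states that there is an absolute constant $C$ such that, for $T(\varphi)=\sum_{l=1}^nt_le^{ik_l\varphi}$ with distinct integers $k_l$, and for every $E\subset[0,2\pi]$ of positive measure $|E|$,
$$
\sum_l|t_l|\le(C/|E|)^{n-1}\sup_E|T| .
$$

**Lemma C.1 (Separated responses).** For every integer $A\ge1$ there are $\lambda\in(\mu,L)$ and $c>0$ such that $\rho_1\ne\rho_2$ and, with $r=\max(|\rho_1|,|\rho_2|)<1$,
$$
|\alpha p_j(\lambda)-\alpha'p_{j'}(\lambda)|\ge c\,(1+j+j')^{-9}(r^j+r^{j'})
$$
for all distinct pairs $(\alpha,j),(\alpha',j')\in\{1,\dots,A\}\times\mathbb N_0$.

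*Proof.* Suppose first that the roots are nonreal on a subinterval of $(\mu,L)$. There $r=\sqrt\beta$. By (9), $\sin\varphi\,(\alpha p_j-\alpha'p_{j'})$ is a sum of at most four exponentials, whose coefficients have total modulus at least $(r^j+r^{j'})/2$. By the Turán–Nazarov inequality, for $c\le1/2$ the claimed bound fails on a set of $\varphi$ of measure $O(c^{1/3}(1+j+j')^{-3})$. These measures sum to $O(A^2c^{1/3})$. For small $c$, some $\lambda$ in the subinterval avoids all the exceptional sets.

Otherwise there is a subinterval on which the roots are real and $|\rho_1|>|\rho_2|$. For $\lambda$ outside a countable set, the numbers $\alpha p_j$ are distinct and nonzero, and the numbers $\alpha\rho_1^j$ are distinct. Moreover $p_j/\rho_1^j$ has a nonzero limit. Fix $\alpha,\alpha'$ and consider
$$
\frac{|\alpha p_j-\alpha'p_{j'}|}{r^j+r^{j'}},\qquad j\le j'.
$$
This ratio is uniformly bounded below when $j'-j$ is large. For each of the finitely many other values of $j'-j$, it is positive and has a positive limit as $j\to\infty$. Its infimum is therefore positive. ∎

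### C.2 Proof of Theorem 4.2

For a symmetric $2\times2$ matrix $H$, put
$$
B(H)=\begin{pmatrix}(1+\beta)I-\gamma H&-\beta I\\ I&0\end{pmatrix}.
$$
This matrix acts on the lag vector $V_k=(w_k,w_{k-1})$. Since $\beta>0$, there is $C_0$ with $|B(H)^{\pm1}|\le e^{C_0}$ whenever $\mu I\preceq H\preceq LI$.

*1. Rotating Hessians.* By (4) with $s=0$, some $m\in(\mu,L)$ satisfies $(1-\beta)q<b$. The number $\zeta=1-\omega+i\gamma q$ has modulus one, and
$$
\gamma^{-1}(1+\beta-\zeta-\beta/\zeta)=m-i(1-\beta)q .
$$
This value lies in the open disc with diameter $[\mu,L]$. It remains there after a small change of $\zeta$ that makes $\vartheta:=\log|\zeta|$ positive.

Identify $\mathbb R^2$ with $\mathbb C$. By (7), there are admissible matrices $H_j$ with $B(H_j)(\zeta^j,\zeta^{j-1})=(\zeta^{j+1},\zeta^j)$. Therefore
$$
|B(H_{j-1})\cdots B(H_0)|\ge e^{\vartheta j}. \tag{14}
$$

*2. Growth from every direction.* Choose an integer $J>3$ with $(1-3/J)\vartheta-3C_0/J\ge\vartheta/2$. Consider triples of matrices $G_i=m_0I+S_i$, $i=1,2,3$, with $S_i$ symmetric. Let each of the nine free entries range over $J$ values, all small enough that the $G_i$ are admissible. Label the triples by $\alpha\in\{1,\dots,A\}$, where $A=J^9$.

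For unit vectors $\ell,V\in\mathbb R^4$, the expression $\langle\ell,B(G_3)B(G_2)B(G_1)V\rangle$ is a polynomial of degree at most three in these entries. It is not identically zero. Indeed, with unrestricted symmetric matrices, $G_1$ can make $w_1\ne0$. Then $G_2$ can make $w_2$ any nonzero vector, and $G_3$ can make $w_3$ any vector.

The Schwartz–Zippel lemma (Schwartz, 1980) states that a nonzero polynomial of degree at most three vanishes on at most a fraction $3/J$ of such a grid. By compactness in $(\ell,V)$, there is $\delta\in(0,1)$ such that, for every $(\ell,V)$, the polynomial has modulus at least $\delta$ for at least a fraction $1-3/J$ of the labels.

Let $(H_{\alpha,j})_{j\ge0}$ be the sequence $G_1,G_2,G_3,H_0,H_1,\dots$. For $T\ge3$, take $\ell$ to be a top right singular vector of the product (14) with $j=T-3$. The logarithm in (15) below is at least $\vartheta(T-3)+\log\delta$ for at least a fraction $1-3/J$ of the labels. It is at least $-C_0T$ for the others. Hence there is $C_1$ such that, for all $T\ge1$ and unit vectors $V$,
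$$
\frac1A\sum_\alpha\log|B(H_{\alpha,T-1})\cdots B(H_{\alpha,0})V|\ge\frac{\vartheta T}2-C_1. \tag{15}
$$

*3. Driving the Hessians by i.i.d. kicks.* Take $\lambda,r,c$ from Lemma C.1. Let $x_k=0$ with probability $1-\nu$, and otherwise let $x_k$ be uniform on $\{1,\dots,A\}$. Put $N=\lceil\nu^{-2}\rceil$ and $N'=\lceil\nu^{-1/2}\rceil$. The intervals
$$
I_{\alpha,j}=\big\{u:|u-\alpha p_j(\lambda)|\le\tfrac c2(2N)^{-9}r^j\big\},\qquad 0\le j<N,
$$
are pairwise disjoint. Choose a smooth function $H(u)$ equal to $H_{\alpha,j}$ on $I_{\alpha,j}$ and to $m_0I$ outside a bounded set, with values in the convex hull of these matrices. Consider the auxiliary system
$$
u_k=(1+\beta-\gamma\lambda)u_{k-1}-\beta u_{k-2}+x_k,\qquad V_k=B(H(u_{k-1}))V_{k-1}. \tag{16}
$$
Let $C_u$ bound $|(u_k,u_{k-1})|$ for the scalar recursion started at zero, under any forcing of modulus at most $A+1$. This constant does not depend on $\nu$. We claim that, for small $\nu$ and some $n$,
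$$
\mathbb E\log|V_n|\ge2\qquad\text{whenever }|(u_0,u_{-1})|\le C_u\text{ and }|V_0|=1. \tag{17}
$$

Let $k_1<k_2<\cdots$ be the times with $x_k\ne0$, and put $k_0=0$. The gaps $T_i=k_{i+1}-k_i$ are independent geometric variables with mean $1/\nu$. They are independent of the labels $\alpha_i=x_{k_i}$.

For $i\ge1$, let $\mathcal E_i=\{T_{i-1}\ge N',\ T_i\le N\}$. On this event,
$$
|u_{k_i+j}-\alpha_ip_j(\lambda)|\le Cr^{N'+j},\qquad 0\le j<T_i,
$$
where $C$ does not depend on $\nu$. For small $\nu$, this implies $u_{k_i+j}\in I_{\alpha_i,j}$.

The label $\alpha_i$ is independent of $(V_{k_i},T_{i-1},T_i)$. Thus (15) applies on $\mathcal E_i$ to $X_i=\log(|V_{k_{i+1}}|/|V_{k_i}|)$. Off this event, use $X_i\ge-C_0T_i$. Since
$$
\mathbb E[T_i\mathbf 1_{\mathcal E_i^c}]\le N'+(N+1/\nu)(1-\nu)^N=O(\nu^{-1/2}),
$$
we obtain $\mathbb EX_i\ge\vartheta/(2\nu)-O(\nu^{-1/2})$. Fix $\nu$ so small that this is at least $1$.

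For $n=\lceil i/\nu\rceil$, we have $\mathbb E|k_i-n|\le1+\sqrt i/\nu$. Hence
$$
\mathbb E\log|V_n|\ge(i-1)-C_0/\nu-C_0(1+\sqrt i/\nu).
$$
Taking $i$ large proves (17).

*4. The objective.* Define
$$
F_0(u,w)=\tfrac12\lambda u^2+\tfrac12m_0|w|^2+Q^\chi_{H(u)-m_0I}(w).
$$
Choose $\eta$ small in Lemma B.1, and then shrink the support of $\chi$ by dilation. The Hessian of $F_0$ becomes uniformly close to $\lambda\oplus\big(m_0I+\chi(w)(H(u)-m_0I)\big)$. Thus $\mu I\prec\nabla^2F_0\prec LI$.

We may also assume that the gradient of the last term is bounded by $1/\gamma$. SGDM is then a stable linear recursion with bounded forcing. From each initial state it stays in a deterministic compact set. If $u_0=u_{-1}=0$, then $|(u_k,u_{k-1})|\le C_u$ for all $k$.

Since $\nabla_wF_0(u,0)=0$, we can write $\nabla_wF_0(u,w)=\tilde Hw$, where $\tilde H$ is an average of $w$-Hessians along a segment. Therefore
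$$
e^{-C_0}|V_{k-1}|\le|V_k|\le e^{C_0}|V_{k-1}|. \tag{18}
$$
In particular, the subspace $\{V=0\}$ is invariant. It carries a compactly supported invariant law.

*5. A second invariant law.* Suppose $|(u_0,u_{-1})|\le C_u$ and $|V_0|$ is small. By (18), the first $n$ steps stay in the region where $\chi=1$. There the equation for $V_k$ in (16) holds exactly, and the equation for $u_k$ holds up to $O(|V_0|^2)$. Since $H$ is Lipschitz, (17) gives $\rho>0$ such that SGDM satisfies
$$
\mathbb E\log(|V_n|/|V_0|)\ge1\qquad\text{whenever }|(u_0,u_{-1})|\le C_u\text{ and }0<|V_0|<\rho .
$$

Now start from $u_0=u_{-1}=0$ and $|V_0|=1$. The Markov property and (18) give, for every $k$,
$$
\mathbb E\big[\log|V_{k+n}|-\log|V_k|\big]\ge1-(1+C_0n)\,\mathbb P(|V_k|\ge\rho).
$$
Sum over $0\le k<T$. The left side telescopes and is bounded above uniformly in $T$, because $|V_k|$ is bounded. Hence
$$
\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb P(|V_k|\ge\rho)\ge\frac1{1+C_0n}.
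$$
The averaged laws of $Z_k$ have a weak limit point, which is invariant and compactly supported. By the portmanteau theorem, it gives the closed set $\{|V|\ge\rho\}$ positive mass. It therefore differs from the invariant law on $\{V=0\}$. ∎
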